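# A Short Proof of the Convergence Rates for Multi-output Bayesian Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi, Briol and Girolami (2018) gave convergence rates for multi-output Bayesian quadrature with a separable kernel: algebraic for Matérn kernels, and exponential for squared-exponential and (inverse) multiquadric kernels. Their argument reduces to one output and then relies on the theory of scattered data approximation. We prove the rates directly. Both follow from one estimate for polynomials, obtained by applying Bernstein's inequality to $q(x)/(1+|x|^2)^m$. The proof covers fractional smoothness and both deterministic and random nodes, and it needs no Lipschitz boundary. We also make explicit three conditions which the original statement omits, and show that it fails without them.

## 1 Introduction

Bayesian quadrature (BQ) estimates an integral by conditioning a Gaussian process on finitely many values of the integrand. Xi et al. (2018) extended it to several related integrands. Their main result, Theorem 1, gives the rate at which the worst-case error decays for a separable kernel. Its proof uses Kronecker products to reduce to one output, and then cites the scalar rates, which contain almost all of the difficulty.

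The scalar rates rest on bounds for functions with scattered zeros. Recent treatments still take such bounds as an input (Mahsereci & Karvonen, 2026; Bandoni et al., 2026). In Sobolev spaces they go back to Duchon (1978). The usual proof builds a norming set from Markov's inequality, dualises it to a local polynomial reproduction, and sums Bramble–Hilbert estimates over a covering with bounded overlap. Fractional smoothness takes further work (Jetter et al., 1999; Narcowich et al., 2005; Wendland, 2005). The most economical versions of these steps that we know are in Krieg & Sonnleitner (2020, Sec. 2.1) and Hangelbroek et al. (2024).

For polynomials of degree $m$, Markov's inequality requires a node spacing of order $m^{-2}$. For analytic kernels this loses a square root in the exponent (see Rieger & Zwicknagl, 2010). The full exponential rate therefore uses a second tool, the polynomial bound of Madych & Nelson (1992) on subdivided cubes, which allows spacing of order $m^{-1}$.

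In this paper we give a short proof of a bound of Madych–Nelson type and use it for both families of kernels. The idea of maximising a polynomial times a radial weight comes from work of Glazyrin et al. (2021) on plank problems. With the weight $(1+|x|^2)^{-m}$, Bernstein's inequality both locates the maximum and controls the polynomial near it. Taylor's theorem then gives the exponential rate, and Plancherel's theorem gives the algebraic rate for every real smoothness $\alpha>p/2$ in dimension $p$. No sampling inequality, polynomial reproduction, Bramble–Hilbert lemma or bounded-overlap covering is invoked.

## 2 Methodology

**Bayesian Quadrature.** Let $\Pi$ be a probability measure on $\mathcal X\subset\mathbb R^p$, and let $X=\{x_1,\dots,x_N\}\subset\mathcal X$ be the nodes. Let $c$ be a kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H_c$. As in Xi et al. (2018), $\int c(x,x)\,\Pi(\mathrm dx)$ is finite and Gram matrices are invertible.

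Integration is represented in $\mathcal H_c$ by $\mu=\int c(\cdot,x)\,\Pi(\mathrm dx)$. The BQ weights $w_i$ are defined by the linear system which says that the residual
$$s=\mu-\sum_{i=1}^N w_i\,c(\cdot,x_i)$$
vanishes on $X$. Thus $s$ is orthogonal to every $c(\cdot,x_i)$. The worst-case error over the unit ball is $e(\mathcal H_c,X)=\|s\|_c$, and $\Pi[s]=\langle s,\mu\rangle_c=\|s\|_c^2$. Normalising $s$ gives
$$e(\mathcal H_c,X)=\Pi[f]\quad\text{for some } f \text{ with } \|f\|_c\le1,\ f|_X=0. \tag{1}$$

**Multi-output Bayesian Quadrature.** Let $\mathbf C$ be a $D\times D$ matrix-valued kernel, and let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^D$. Integration of the $d$-th output is represented in $\mathcal H_{\mathbf C}$ by $\int \mathbf C(\cdot,x)\mathbf e_d\,\Pi(\mathrm dx)$. The multi-output BQ weights solve the normal equations for projecting this element onto the span of the $\mathbf C(\cdot,x_i)\mathbf e_j$. The worst-case error $e(\mathcal H_{\mathbf C},X,d)$ for that output is the norm of the residual. The kernel is *separable* if $\mathbf C=\mathbf Bc$, with $\mathbf B$ symmetric and positive definite.

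## 3 Theoretical results

We write $\mathbb B(x,\rho)$ for a closed Euclidean ball and $\mathcal P_m$ for the real polynomials on $\mathbb R^p$ of degree at most $m$. The domain $\mathcal X$ satisfies an *interior cone condition* if, for some $r>0$ and $\theta\in(0,\pi/2)$, each of its points is the vertex of a cone in $\mathcal X$ of radius $r$ and half-angle $\theta$. We consider two kinds of nodes.

- $(A_1)$ The nodes are independent samples from a density $\pi'>0$ on $\mathcal X$.
- $(A_2)$ The fill distance $\sup_{x\in\mathcal X}\min_i|x-x_i|$ is $O(N^{-1/p})$.

Bounds under $(A_1)$ hold almost surely. Following Xi et al. (2018), a Matérn kernel has smoothness $\alpha$ if its RKHS on $\mathbb R^p$ is the Sobolev space $H^\alpha$. The function spaces are recalled in Appendix A, and the proofs are in Appendix B.

**Theorem 1 (Convergence rates for a separable kernel).** *Let $\mathbf C=\mathbf Bc$ and $d\in\{1,\dots,D\}$.*

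*(a) We have $e(\mathcal H_{\mathbf C},X,d)=\sqrt{\mathbf B_{dd}}\;e(\mathcal H_c,X)$.*

*Suppose further that $\mathcal X$ is bounded and satisfies an interior cone condition.*

*(b) Let $\mathcal H_c$ be norm-equivalent to the RKHS of a Matérn kernel of smoothness $\alpha>p/2$. If $\Pi$ has a square-integrable density, then*
$$e(\mathcal H_{\mathbf C},X,d)=\begin{cases}O\big((\log N/N)^{\alpha/p}\big)&\text{under }(A_1)\text{ with }\inf\pi'>0,\\ O\big(N^{-\alpha/p}\big)&\text{under }(A_2).\end{cases}$$
*For arbitrary $\Pi$, the same bounds hold with $\alpha-p/2$ in place of $\alpha$.*

*(c) Let $\mathcal H_c$ be norm-equivalent to the RKHS of a squared-exponential, multiquadric or inverse multiquadric kernel. For arbitrary $\Pi$, under either $(A_1)$ or $(A_2)$, there is $\gamma>0$ such that*
$$e(\mathcal H_{\mathbf C},X,d)=O\big(\exp(-\gamma N^{1/p})\big).$$

These bounds imply the rates $O(N^{-\alpha/p+\epsilon})$ and $O(\exp(-\gamma N^{1/p-\epsilon}))$ of Xi et al. (2018). Three of our conditions are not printed in their statement: boundedness of $\mathcal X$ and, in (b), the conditions on $\Pi$ and $\inf\pi'$. Appendix C shows that omitting any one of them makes that statement false. If Matérn smoothness is read instead as the order $\nu=\alpha-p/2$ of the Bessel function, the last sentence of (b) gives $O(N^{-\nu/p+\epsilon})$ for every $\Pi$.

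Part (a) reflects the known fact that a separable model with shared, noiseless nodes transfers no information between outputs (Bonilla et al., 2008; Karvonen et al., 2018). Parts (b) and (c) rest on the following estimate. From now on $\mathcal X$ satisfies the cone condition, and $A=650/\sin^2\theta$.

**Proposition 1 (A polynomial is large on a ball).** *Let $x\in\mathcal X$, $0<\rho\le r$, $m\ge1$ and $q\in\mathcal P_m$. There is a closed ball $U\subset\mathcal X\cap\mathbb B(x,\rho)$ of radius $\rho/(Am)$ such that*
$$\max_{\mathbb B(x,\rho)}|q|\le A^m\min_U|q|.$$

The formulation resembles Lemma 3.3 of Hangelbroek et al. (2024), and the dependence on $m$ is that of Madych & Nelson (1992). The constant $A$ does not depend on the dimension.

Call $X$ *$\delta$-dense* if every closed ball of radius $\delta$ inside $\mathcal X$ contains a node. In view of (1), we need to bound functions which vanish on such a set.

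**Proposition 2 (Functions with dense zeros).** *Let $f:\mathbb R^p\to\mathbb R$ vanish on a $\delta$-dense set, with $\delta$ sufficiently small.*

*(i) If $f\in H^\alpha$ with $\alpha>p/2$, then*
$$\|f\|_{L_2(\mathcal X)}\lesssim\delta^{\alpha}\|f\|_\alpha,\qquad \sup_{\mathcal X}|f|\lesssim\delta^{\alpha-p/2}\|f\|_\alpha.$$

*(ii) Suppose $f$ is smooth and*
$$\sup_{\mathbb R^p}|\partial_v^kf|\le K^kk!\quad\text{for all unit vectors } v\text{ and all }k\ge k_0. \tag{2}$$
*Then $\sup_{\mathcal X}|f|\lesssim\exp(-\gamma/\delta)$ for some $\gamma>0$.*

*The constants and the threshold for $\delta$ depend only on $p,r,\theta$, and on $\alpha$ or $K,k_0$ respectively.*

Estimates of this type are classical, and our contribution is their proof. They settle Theorem 1 except when $\pi'$ in (c) is not bounded below, so that the nodes may leave large holes. We handle that case by multiplying by a polynomial with a zero in each empty cell of a grid, in the manner of the error-locator polynomial of Welch & Berlekamp (1986).

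## 4 Applications

**Multi-fidelity modelling.** Here each output has its own nodes $X_d$, and $\mathbf C$ need not be separable. Discarding observations of the other outputs shrinks the span onto which we project, so it cannot decrease the error. The remaining representers have the same inner products as in the scalar problem with kernel $\mathbf C_{dd}$. The error for output $d$ is therefore at most $e(\mathcal H_{\mathbf C_{dd}},X_d)$, and the rates of Theorem 1 hold whenever this scalar problem meets its hypotheses.

**Shared nodes.** Xi et al. (2018) interpret the constant $\sum_{i,j}(\mathbf B^{-1})_{ij}\mathbf B_{id}\mathbf B_{jd}$ in their proof as a gain due to correlation. It equals $(\mathbf B\mathbf B^{-1}\mathbf B)_{dd}=\mathbf B_{dd}$, in agreement with (a). A gain in worst-case error thus requires different nodes for different outputs, or a non-separable kernel.

## 5 Conclusion

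Both convergence rates for separable multi-output BQ follow from an orthogonal projection and one polynomial estimate. We have not tried to optimise the bounds beyond those of the original theorem. In particular, for uniform samples on convex domains, a finer analysis removes the logarithm in (b) (Krieg & Sonnleitner, 2020).

## A Additional Background

### A.1 Sobolev Spaces

We normalise the Fourier transform and the norm of $H^\alpha$ by
$$f(x)=\int\hat f(\xi)\,\mathrm e^{i\xi\cdot x}\,\mathrm d\xi,\qquad\|f\|_\alpha^2=\int(1+|\xi|^2)^\alpha|\hat f(\xi)|^2\,\mathrm d\xi.$$
For $\alpha>p/2$, Cauchy–Schwarz gives $\sup|f|\le\|\hat f\|_{L_1}\lesssim\|f\|_\alpha$.

When a kernel is restricted to a subset, each element of the resulting RKHS has an extension of equal norm (Aronszajn, 1950). In case (b), the function in (1) therefore extends to $\mathbb R^p$ with $\|f\|_\alpha\lesssim1$.

### A.2 Analytic Kernels

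The kernels in (c) have the form $\phi(|x-y|)$, where $\phi(t)$ is one of
$$\exp(-t^2/\sigma^2),\qquad(\sigma^2+t^2)^{-\beta},\qquad(-1)^{\lceil\beta\rceil}(\sigma^2+t^2)^{\beta}.$$
Here $\sigma,\beta>0$, and $\beta\notin\mathbb N$ in the last case. Put $k_0=1$ in the first two cases and $k_0=\lceil\beta\rceil$ in the last. The multiquadric is only conditionally positive definite. As usual, its RKHS means its native space, normed by adding finitely many point values to the native seminorm.

We use the following basic property of these spaces (Wendland, 2005, Ch. 10). An element of norm at most one has a smooth extension $f$ to $\mathbb R^p$ such that
$$\Big|\sum_ja_jf(y_j)\Big|^2\le\sum_{i,j}a_ia_j\,\phi(|y_i-y_j|)$$
whenever the finite combination $\sum_ja_j\delta_{y_j}$ annihilates $\mathcal P_{k_0-1}$.

Apply this to a difference quotient of order $k\ge k_0$ in a unit direction $v$, and let the step tend to zero. We obtain $|\partial_v^kf(x)|^2\le|\phi^{(2k)}(0)|$. Since $\phi$ is analytic near zero, the right side is at most $L^{2k}(2k)!\le(2L)^{2k}(k!)^2$ for some $L$. In case (c), the function in (1) therefore satisfies (2), with $K$ independent of the nodes.

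### A.3 Two Classical Inequalities

*Bernstein's inequality* (Zygmund, 1959, Ch. X). A trigonometric polynomial $T$ of degree at most $n$ satisfies $\sup|T'|\le n\sup|T|$.

*Bounded differences* (McDiarmid, 1989). Let $Z$ be a function of $N$ independent variables which changes by at most one when any single variable changes. Then $\mathbb P(Z\ge\mathbb EZ+t)\le\exp(-2t^2/N)$ for $t>0$.

## B Proofs

### Proof of Proposition 1

The cone at $x$ contains the ball of radius $\frac\rho2\sin\theta$ centred on its axis at distance $\rho/2$ from $x$. This ball lies in $\mathcal X\cap\mathbb B(x,\rho)$. Translate and rescale so that it becomes $\mathbb B(0,6)$. The ball $\mathbb B(x,\rho)$ is then mapped into $\mathbb B(0,18/\sin\theta)$.

Assume $q\ne0$, and put
$$F(y)=\frac{q(y)}{(1+|y|^2)^m}.$$
As $F$ vanishes at infinity, $|F|$ attains its maximum $M>0$ at some $z\in\mathbb R^p$.

Any line can be parametrised as $y=a+(b\cot\tau)v$ for $0<\tau<\pi$, where $|v|=1$, $a\perp v$ and $b=\sqrt{1+|a|^2}$. On this line $1+|y|^2=b^2/\sin^2\tau$. Hence $T(\tau)=F(y)$ is a linear combination of
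$$\cos^k\tau\,\sin^{2m-k}\tau,\qquad0\le k\le m.$$
So $T$ is a $\pi$-periodic trigonometric polynomial of degree at most $2m$, bounded by $M$, with a zero of order at least $m$ at $\tau=0$. Bernstein's inequality gives $|T^{(j)}|\le(2m)^jM$. We use this twice.

First take $j=1$. Since $|\mathrm dy/\mathrm d\tau|\ge1$, the function $F$ is $2mM$-Lipschitz on every line. Thus $|q|\ge|F|\ge M/2$ on $U=\mathbb B(z,1/(4m))$.

Next take $j=m$. If $z\neq0$, use the line with $a=0$ and $v=z/|z|$. It reaches $z$ at a parameter $\tau\le\tan\tau=1/|z|$. Taylor's theorem at $0$ and $m!\ge(m/\mathrm e)^m$ give
$$M=|T(\tau)|\le\frac{(2m\tau)^m}{m!}M\le\Big(\frac{2\mathrm e}{|z|}\Big)^mM.$$
Thus $|z|\le2\mathrm e$, and $U\subset\mathbb B(0,6)$.

Finally, on $\mathbb B(0,18/\sin\theta)$ we have $1+|y|^2\le A/2$, and so
$$|q(y)|\le(A/2)^mM\le A^m\min_U|q|.$$
In the original coordinates $U$ has radius $\rho\sin\theta/(48m)\ge\rho/(Am)$, and we may shrink it to the stated size. ∎

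### Proof of Proposition 2

Let $x\in\mathcal X$ and $Am\delta\le\rho\le r$. For any $q\in\mathcal P_m$, the ball of Proposition 1 contains a zero of $f$. At that zero $|q|=|f-q|$, so
$$|q(x)|\le A^m\max_{\mathbb B(x,\rho)}|f-q|. \tag{3}$$

*Part (ii).* Take $\rho=\min\{r,1/(\mathrm eAK)\}$ and $m=\lfloor\rho/(A\delta)\rfloor$, which is at least $\max\{k_0,1\}$ for small $\delta$. Let $q$ be the Taylor polynomial of $f$ at $x$ of degree $m$. By (2) and (3),
$$|f(x)|=|q(x)|\le A^m(K\rho)^{m+1}\le\mathrm e^{-m}. \tag{4}$$

*Part (i).* Take $m=\lceil\alpha\rceil$ and $\rho=Am\delta$. We estimate the local polynomial approximation error in mean square over $x$ (compare Dorronsoro, 1985), one frequency at a time.

Fix a real $\chi\in C_c^\infty(\mathbb R^p)$ equal to one on $\mathbb B(0,1)$. For $|\eta|\le1$, let $P_\eta(u)=\sum_{k=0}^m(i\eta\cdot u)^k/k!$. For $|\eta|>1$, let $P_\eta=0$. The remainder $R_\eta(u)=\chi(u)\big(\mathrm e^{i\eta\cdot u}-P_\eta(u)\big)$ satisfies
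$$\|R_\eta\|_\alpha\lesssim|\eta|^\alpha,\qquad\sup|R_\eta|\lesssim\min\{|\eta|^{m+1},1\}. \tag{5}$$
Indeed, for $|\eta|\le1$, its derivatives of order at most $m$ are $O(|\eta|^{m+1})$ and supported in a fixed compact set. For $|\eta|>1$, we have $\hat R_\eta=\hat\chi(\cdot-\eta)$ and $1+|\omega+\eta|^2\le4|\eta|^2(1+|\omega|^2)$.

Now put
$$g_x(u)=\int\hat f(\xi)\,\mathrm e^{i\xi\cdot x}R_{\rho\xi}(u)\,\mathrm d\xi.$$
For $|u|\le1$, this equals $f(x+\rho u)$ minus a polynomial in $u$ of degree at most $m$. The polynomial is real because $f$ is real and $P_{-\eta}=\overline{P_\eta}$. By (3), for $x\in\mathcal X$,
$$|f(x)|\le(1+A^m)\sup|g_x|\lesssim\|g_x\|_\alpha. \tag{6}$$

Since $\hat f\in L_1$, Fubini's theorem gives $\hat g_x(\omega)=\int\hat f(\xi)\hat R_{\rho\xi}(\omega)\,\mathrm e^{i\xi\cdot x}\,\mathrm d\xi$. Apply Plancherel's theorem in $x$ for each $\omega$, and integrate against $(1+|\omega|^2)^\alpha$. With (5), this yields
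$$\int_{\mathbb R^p}\|g_x\|_\alpha^2\,\mathrm dx=(2\pi)^p\int|\hat f(\xi)|^2\,\|R_{\rho\xi}\|_\alpha^2\,\mathrm d\xi\lesssim\rho^{2\alpha}\|f\|_\alpha^2.$$
Together with (6), this proves the $L_2$ bound. The uniform bound follows from the first inequality in (6), since (5) and Cauchy–Schwarz give
$$\sup|g_x|^2\lesssim\|f\|_\alpha^2\int\frac{\min\{|\rho\xi|^{2m+2},1\}}{|\xi|^{2\alpha}}\,\mathrm d\xi\lesssim\rho^{2\alpha-p}\|f\|_\alpha^2.\qquad∎$$

### Proof of Theorem 1

**Part (a).** Let $s$ be the scalar residual of Section 2. The function $\mathbf B\mathbf e_ds$ differs from the representer $\mathbf B\mathbf e_d\mu$ by $\sum_iw_i\mathbf C(\cdot,x_i)\mathbf e_d$. It vanishes on $X$, so it is orthogonal to every $\mathbf C(\cdot,x_i)\mathbf e_j$. It is therefore the multi-output residual.

The reproducing property gives $\|\mathbf B\mathbf e_dg\|_{\mathbf C}^2=\mathbf B_{dd}\|g\|_c^2$ when $g$ is a finite combination of the functions $c(\cdot,y)$. The identity extends to $\mathcal H_c$ by density. Taking $g=s$ proves (a).

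**Parts (b) and (c) under $(A_2)$.** The nodes are $\delta$-dense with $\delta=O(N^{-1/p})$. Extend the function $f$ of (1) as in Appendix A. We have $\Pi[f]\le\sup_{\mathcal X}|f|$ for every $\Pi$, and $\Pi[f]\lesssim\|f\|_{L_2(\mathcal X)}$ if $\Pi$ has a square-integrable density. Proposition 2 and part (a) give the stated rates.

**Part (b) under $(A_1)$.** Partition $\mathbb R^p$ into a grid of half-open cubes of diameter $\delta$ and volume $V=(\delta/\sqrt p)^p$. Call the cubes contained in $\mathcal X$ *cells*. Every closed ball of radius $\delta$ in $\mathcal X$ contains a cell, namely the cube containing its centre. Let $Z$ be the number of cells with no node. By Jensen's inequality on each cell $Q$,
$$\mathbb EZ\le\sum_Q\exp\Big(-N\int_Q\pi'\Big)\le\frac1V\int_{\mathcal X}\mathrm e^{-NV\pi'(y)}\,\mathrm dy. \tag{7}$$
Choose $V=3\log N/(N\inf\pi')$, so that $\mathbb EZ=O(N^{-2})$. By Borel–Cantelli, almost surely $Z=0$ for all large $N$. The nodes are then $\delta$-dense with $\delta=O((\log N/N)^{1/p})$, and we conclude as under $(A_2)$.

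**Part (c) under $(A_1)$.** Here we assume only that $\pi'>0$. Put
$$A_*=\mathrm e^4A^2,\qquad\rho=\min\Big\{r,\frac1{\mathrm eA_*K}\Big\},\qquad m=\lfloor\gamma N^{1/p}\rfloor,\qquad\delta=\frac{\rho}{2Am}.$$
Then $V=V_0m^{-p}$ with $V_0$ independent of $\gamma$ and $N$, and $NV\ge V_0\gamma^{-p}$. By (7) and dominated convergence, we can fix $\gamma>0$ so small that $\mathbb EZ\le m^p/(2\,p!)$.

Moving one node changes $Z$ by at most one. By bounded differences, $\mathbb P(Z\ge m^p/p!)$ is exponentially small in $N$. Almost surely, therefore, $Z<m^p/p!<\dim\mathcal P_m$ for all large $N$. For these $N$, some nonzero $W\in\mathcal P_m$ vanishes at the centre of every empty cell.

To bound a product with $W$ from below, we average logarithms, as in Mahler (1960). A univariate polynomial $P$ of degree at most $m$ with $P(0)\ne0$ satisfies
$$\int_0^1\log|P(t)|\,\mathrm dt\ge\log|P(0)|-2m. \tag{8}$$
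To see this, factor $P/P(0)$ into terms $1-\zeta t$, and note that $|1-\zeta t|\ge|1-\lambda t|$ for $\lambda=|\zeta|$. If $\lambda\le1$, the integral of $\log|1-\lambda t|$ is at least $\int_0^1\log(1-t)\,\mathrm dt=-1$. If $\lambda>1$, it is at least $\lambda^{-1}\int_0^2\log|1-u|\,\mathrm du\ge-2$.

Fix $x\in\mathcal X$ and $q\in\mathcal P_m$ with $q(x)\neq0$. Scale $W$ so that the maximum of $|W|$ on $\mathbb B(x,\rho)$ is one, attained at $z$. Apply (8) on the segment joining $x$ and $z$, starting from $x$ for $q$ and from $z$ for $W$. Adding the two inequalities gives
$$\max_{\mathbb B(x,\rho)}|qW|\ge\mathrm e^{-4m}|q(x)|.$$

Proposition 1, applied to $qW\in\mathcal P_{2m}$, now gives a ball of radius $\delta$ in $\mathcal X\cap\mathbb B(x,\rho)$ on which
$$|q|\ge|qW|\ge A_*^{-m}|q(x)|>0.$$
This ball contains a cell. Since $W$ has no zero in the ball, that cell contains a node. Hence the function $f$ of (1) satisfies (3) with $A_*$ in place of $A$, the case $q(x)=0$ being trivial. The computation (4) gives $\sup_{\mathcal X}|f|\le\mathrm e^{-m}$, and (1) and part (a) complete the proof. ∎

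## C The Three Additional Conditions

This appendix is not used in the proofs. In each example $p=D=1$, and we use the fact that a nonzero $f$ vanishing on $X$ forces $e(\mathcal H_c,X)\ge|\Pi[f]|/\|f\|_c$. A fixed nonnegative smooth bump of height one, rescaled to an interval of length $\ell\le1$, has $H^\alpha$ norm $O(\ell^{1/2-\alpha})$.

**The integration measure.** Let $\mathcal X=(0,1)$ and let $\Pi$ be the point mass at $1/2$. The nodes $(j-\frac12)/N$ are equally spaced. For even $N$, a bump of width $1/N$ centred at $1/2$ vanishes at all of them. The Matérn error is thus at least of order $N^{-\alpha+1/2}$, which rules out $O(N^{-\alpha+\epsilon})$ for $\epsilon<1/2$.

**The sampling density.** Let $\Pi$ be uniform on $(0,1)$ and let $\pi'(x)=4x^3>0$. With probability at least $1-1/N$, the interval $(0,N^{-1/2})$ contains no node. A bump on this interval gives a Matérn error at least of order $N^{-(2\alpha+1)/4}$. Since $(2\alpha+1)/4<\alpha$ for every $\alpha>1/2$, the rate $O(N^{-\alpha+\epsilon})$ fails for small $\epsilon$, even in probability.

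**The domain.** Let $\mathcal X=\mathbb R$ and $c(x,y)=\exp(-(x-y)^2/2)$. Let $\Pi$ be the Cauchy distribution, and draw standard normal nodes. With probability tending to one, all nodes are at most $N$. Put $t=x-3N$ and
$$f(x)=\mathrm e^{-t^2/2}\prod_{j=1}^N\Big(1+\frac t{3N-x_j}\Big)^2=\mathrm e^{-t^2/2}\sum_ka_kt^k.$$
Then $0\le a_k\le\binom{2N}k(2N)^{-k}\le1/k!$. The functions $\mathrm e^{-t^2/2}t^k/\sqrt{k!}$ are orthonormal in $\mathcal H_c$, so $\|f\|_c^2=\sum_kk!\,a_k^2\le\mathrm e$.

The function $f$ is nonnegative, vanishes on $X$, and is at least $\mathrm e^{-1/2}$ on $[3N,3N+1]$. The error is therefore at least of order $N^{-2}$, and the exponential rate fails.
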